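# Existence of constrained minimizers on non-Archimedean fields and quasianalyticity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\mathcal F$ be any family of real $C^\infty$ functions. Let $\mathcal N$ be a real closed, complete, non-Archimedean ordered extension of $\mathbb R$ with Archimedean skeleton group, such as the Levi-Civita field. We consider constrained minimization problems on boxes, with data built from polynomials, parameters in $\mathcal N$, and the Taylor continuations of members of $\mathcal F$. All feasible problems of this kind have solutions if and only if $\mathcal F$ lies in a quasianalytic class. Equivalently, the restrictions of its members to boxes generate a polynomially bounded o-minimal structure. The condition remains necessary when the Taylor coefficients are perturbed by arbitrary infinitely small amounts. We also obtain a real criterion with no finiteness hypothesis: it is enough that the functions built from polynomials, $\mathcal F$ and its derivatives grow at least like a power of the distance at their strict local minimizers.

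## 1. INTRODUCTION

The subject of this paper is the existence of solutions to constrained minimization problems on non-Archimedean fields. We start by fixing the terminology.

**Definition 1.1.** By $\mathcal N$ we mean a real closed, non-Archimedean ordered field extension of $\mathbb R$ that is Cauchy complete in the order topology and whose skeleton group is a subgroup of $\mathbb R$. Its natural valuation is $\lambda:\mathcal N\to\mathbb R\cup\{\infty\}$. An element $x$ is *limited* if $\lambda(x)\ge0$, and *infinitely small* if $\lambda(x)>0$. A limited $x$ is infinitely close to a unique real number $\operatorname{st}x$. We fix an infinitely small $d>0$.

The basic example is the Levi-Civita field. A series converges in $\mathcal N$ exactly when the valuations of its terms tend to infinity. Hence a smooth ($C^\infty$) function $f$ on an open set $U\subset\mathbb R^n$ has a *continuation* [1] to $U^\sharp=\{x\in\mathcal N^n:\operatorname{st}x\in U\}$, given by
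$$\bar f(a+z)=\sum_\alpha\frac{\partial^\alpha f(a)}{\alpha!}z^\alpha\qquad(a\in U,\ z\text{ infinitely small}).$$
We call $f$ *flat* at $a$ if its Taylor series at $a$ is zero.

Shamseddine and Zeidan [18] obtained second order conditions for constrained local minimizers on such fields, using derivate differentiability. These conditions test a candidate but do not provide one, and [18, Example 1.2] shows that a differentiable function on a closed interval need not have a minimum. The difficulty persists for continuations.

**Example 1.2.** Let $f(x)=\exp(-1/x^2)$, with $f(0)=0$. Then $\bar f(x)\ge d$ holds at a point $x$ of $[0,1]\subset\mathcal N$ exactly when $x$ is not infinitely small. So $x$ has no minimum under this constraint.

The known positive results start from analyticity or quasianalyticity. Shamseddine [17] proved the extreme value theorem for analytic functions of one variable on the Levi-Civita field. In several variables it follows, for analytic data, from the o-minimality theorems in [7, 4]. Bottazzi [3] studied the transfer principle for continuations, contrasting analytic with non-analytic functions.

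On the real side, Rolin, Speissegger and Wilkie [16] proved that a quasianalytic class generates a polynomially bounded o-minimal structure; see [12, 15, 8] for extensions. Such a class must already be closed under composition, implicit functions and division by coordinates. The o-minimality criteria of Wilkie [21] and Lion [11] assume instead that certain solution sets are finite or have finitely many components.

We ask what is *necessary*, for a family on which nothing is assumed except smoothness.

**Definition 1.3.** Let $\mathcal F$ be a family of smooth real functions, each defined on an open subset of some $\mathbb R^n$. Let $\mathcal F'$ consist of their partial derivatives of all orders, including order zero. An *$\mathcal F$-function* is a function
$$\Phi(x)=P\bigl(x,f_1(P_1(x)),\dots,f_r(P_r(x))\bigr),\tag{1.1}$$
where $f_i\in\mathcal F$ and $P,P_1,\dots,P_r$ are real polynomial maps. Its domain is the open set on which the formula makes sense.

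A *box* $B$ is a product of compact real intervals, and $B_{\mathcal N}$ is the set defined by the same inequalities over $\mathcal N$. Given boxes $B,B'$ and a parameter $c\in B'_{\mathcal N}$, we study the problem
$$\min_{x\in B_{\mathcal N}}\Phi_0(x,c)\quad\text{subject to}\quad
\begin{cases}\Phi_i(x,c)=0,&1\le i\le m,\\ \Phi_i(x,c)\le0,&m<i\le p,\end{cases}\tag{1.2}$$
where the $\Phi_i$ are continuations of $\mathcal F$-functions defined on $B\times B'$.

Theorem 4.2 states that every feasible problem (1.2) has a solution if and only if $\mathcal F$ lies in a quasianalytic class. Thus the existence of minimizers alone implies the full transfer principle. The theorem also shows that, for any other family, no infinitely small perturbation of the Taylor coefficients restores the existence of minimizers. Sufficiency follows quickly from known theorems, and our contribution is the necessity.

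The proof also yields a real result, Theorem 4.1. For a single function, the determination of local minimality by a Taylor polynomial is tied to Łojasiewicz inequalities [13]. We show that if every strict local minimizer of every $\mathcal F'$-function has growth of finite order, then $\mathcal F$ lies in a quasianalytic class. No uniformity of the orders is assumed. This hypothesis is not a disguised finiteness condition, since for functions of finite smoothness it does not imply o-minimality (Example 4.4).

Testing quasianalyticity along curves is an idea of Rolin, Sanz and Schäfke [14], who treated certain solutions of differential equations; see also [10]. Implicitly defined functions and the maximal rank argument come from [20, 9]. Lemma 3.3 combines that argument with the rescaling behind Tougeron's implicit function theorem [19].

## 2. LIFTS AND QUASIANALYTIC CLASSES

In this section we describe the extensions of real functions that we allow, and then derive the transfer principle for quasianalytic classes. Throughout, $|\cdot|$ is the Euclidean norm.

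**Definition 2.1.** Let $f$ be smooth on $U$. A function $F:U^\sharp\to\mathcal N$ is a *lift* of $f$ if, for every $a\in U$, there are limited $c_\alpha$ with $\operatorname{st}c_\alpha=\partial^\alpha f(a)/\alpha!$ such that
$$F(a+z)=\sum_\alpha c_\alpha z^\alpha\quad\text{for all infinitely small }z.$$

No relation is required between the perturbations at different points $a$. The continuation is a lift, and every lift satisfies $\operatorname{st}F(x)=f(\operatorname{st}x)$.

**Lemma 2.2.** *Continuation respects sums, products and composition. Sums and products of lifts, and their compositions with real polynomial maps, are lifts of the corresponding real functions. If $F$ is a lift of $f$, then $(F(x+d\mathbf e_i)-F(x))/d$ is a lift of $\partial_if$.*

*Proof.* For power series with limited coefficients, sums, products and substitution of series without constant term commute with evaluation at infinitely small arguments. They also commute with taking standard parts of coefficients. In the difference quotient, the coefficient of $z^\alpha$ is
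$$\sum_{j\ge1}\binom{\alpha_i+j}{j}c_{\alpha+j\mathbf e_i}d^{j-1},$$
which is infinitely close to $(\alpha_i+1)c_{\alpha+\mathbf e_i}$. □

**Remark 2.3.** Lifts include all functions that satisfy the Taylor formula of [18, Corollary 2.13] at every order with uniform real constants. Precisely, let $F:U^\sharp\to\mathcal N$ have partial derivatives of all orders. Suppose that for each box $B\subset U$ and each $q$ there is a real $C$ such that, for $x,y\in B_{\mathcal N}$ and $|\alpha|\le q$,
$$|\partial^\alpha F(x)|\le C,\qquad
\Bigl|F(y)-\sum_{|\beta|\le q}\frac{\partial^\beta F(x)}{\beta!}(y-x)^\beta\Bigr|\le C|y-x|^{q+1}.\tag{2.1}$$
Letting $q\to\infty$ gives the power series required in Definition 2.1. The real functions $f_\alpha=\operatorname{st}\partial^\alpha F|_U$ satisfy the same estimates. Comparing their Taylor polynomials at $x$ and $x'$ on a ball of radius $|x-x'|$ shows that $f_\alpha$ is differentiable, with $\partial_if_\alpha=f_{\alpha+\mathbf e_i}$. So $f_0$ is smooth and $F$ is a lift of it.

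**Definition 2.4.** A *lift of $\mathcal F$* is a family $\mathcal G$ containing one lift of each member of $\mathcal F$. Replacing each $f_i$ in (1.1) by its lift gives a *$\mathcal G$-function*. We say that $\mathcal G$ has the *extreme value property* if every feasible problem (1.2) whose data are $\mathcal G$-functions has a minimizer.

**Definition 2.5** ([2, Section 3]). A *quasianalytic class* $\mathcal C$ assigns to the open subsets of each $\mathbb R^n$ a sheaf of algebras of smooth functions, subject to the following conditions.

- It contains the polynomials.
- It is closed under composition, partial differentiation, and local inversion of maps with invertible Jacobian matrix.
- If $f\in\mathcal C(U)$ vanishes on $U\cap\{x_i=a_i\}$, then $f/(x_i-a_i)\in\mathcal C(U)$.
- A member that is flat at a point vanishes near that point.

We call $\mathcal F$ *tame* if it is contained in a quasianalytic class.

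Let $\mathbb R_{\mathcal F}$ be the real ordered field expanded by the real constants and by the restrictions of members of $\mathcal F$ to boxes in their domains, extended by zero. Define $\mathcal N_{\mathcal F}$ in the same way from the continuations. The structure $\mathbb R_{\mathcal F}$ is *o-minimal* if its definable subsets of $\mathbb R$ are finite unions of points and intervals. It is *polynomially bounded* if each definable function of one variable is $O(x^k)$ at infinity for some $k$.

We use the following known theorem. The first assertion is from [16]. The second is from [12]; see also [15].

**Theorem 2.6.** *If $\mathcal C$ is a quasianalytic class, then $\mathbb R_{\mathcal C}$ is o-minimal and polynomially bounded. Every definable function is given piecewise by finitely many terms formed from restricted $\mathcal C$-functions, ring operations, the reciprocal and roots.*

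**Proposition 2.7.** *If $\mathcal C$ is a quasianalytic class, then $\mathcal N_{\mathcal C}$ is an elementary extension of $\mathbb R_{\mathcal C}$.*

*Proof.* Embed the ordered field $\mathcal N$ over $\mathbb R$ in a sufficiently saturated elementary extension $K$ of $\mathbb R_{\mathcal C}$. Let $V$ be the convex hull of $\mathcal N$ in $K$. By polynomial boundedness, $V$ is closed under the continuous functions $K\to K$ definable over $\mathbb R$. By [6, (2.12)], there is therefore an elementary substructure $K'\subset V$ of $K$ that maps isomorphically onto the residue field of $V$. Through the residue map, we may regard $\mathcal N$ as a cofinal ordered subfield of $K'$, with $\mathbb R$ fixed.

Let $f$ be a $\mathcal C$-function restricted to a box $B$, let $x\in B_{\mathcal N}$, and put $a=\operatorname{st}x$. The Taylor estimates
$$|f(x)-T_a^qf(x)|\le C_q|x-a|^{q+1},\qquad C_q\in\mathbb R,$$
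hold in $K'$. Their right sides tend to zero in $\mathcal N$, and hence in $K'$. So the value of $f$ at $x$ in $K'$ is $\bar f(x)$.

Since $\mathcal N$ is real closed, it is closed under all the terms in Theorem 2.6, and thus under all functions definable over $\mathbb R$. O-minimal fields have definable Skolem functions. Hence $\mathcal N_{\mathcal C}$ is an elementary substructure of $K'$. □

## 3. IMPLICIT GERMS

In this section we show that every family that is not tame produces a flat curve of a special form. We use freely that $\mathcal F'$-functions are closed under sums, products, differentiation and polynomial substitution.

**Definition 3.1.** A smooth germ $\varphi:(\mathbb R^n,a)\to\mathbb R^m$ is an *implicit map* if there is an $m$-tuple $G$ of $\mathcal F'$-functions, defined near $(a,\varphi(a))$, such that $G(x,\varphi(x))=0$ and the *Jacobian*
$$J(x)=\det\partial_yG(x,\varphi(x))$$
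is not flat at $a$. A function germ is *implicit* if it is a component of an implicit map.

The Jacobian is allowed to vanish at $a$.

**Lemma 3.2.**

(i) *If $g=(g_1,\dots,g_r)$ has implicit components at $a$ and $H$ is an $\mathcal F'$-function defined at $(a,g(a))$, then $H(x,g(x))$ is implicit. Partial derivatives of implicit germs are implicit. A smooth germ is implicit if its product with some nonzero polynomial is implicit.*

(ii) *Let $h$ have implicit components at $a$, and let $\varphi$ be an implicit map at $h(a)$ with Jacobian $J$. If $J\circ h$ is not flat at $a$, in particular if $h$ is a submersion, then $\varphi\circ h$ has implicit components.*

(iii) *The inverse of a local diffeomorphism with implicit components has implicit components.*

*Proof.* A product of non-flat germs is non-flat. So, by joining systems of equations, finitely many implicit germs can be made components of one implicit map.

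For (i), append respectively the equations
$$z=H(x,y),\qquad \partial_{x_i}G+(\partial_yG)z=0,\qquad P(x)z=y_1.$$
The Jacobian is multiplied by $1$, $J$ or $P$. For (ii), append the system for $\varphi$ to that for $h$. The Jacobian is multiplied by $J\circ h$.

For (iii), write the diffeomorphism $h$ as the first block of an implicit map $(h,\chi)$, with system $G(x,y,z)=0$. Differentiation gives $G_x+G_yDh+G_zD\chi=0$. Hence $\det(G_x,G_z)=\pm J\det Dh$, which is not flat. Now regard $y$ as the independent variable. □

The next lemma replaces an arbitrary smooth curve by an implicit one without losing any relation that holds to infinite order.

**Lemma 3.3.** *Let $Y:(\mathbb R,0)\to\mathbb R^m$ be smooth, and let $M\ge1$ be an integer. There is an implicit map $\Psi=Y+O(s^M)$ with the following property. If $H$ is an $\mathcal F'$-function and $H(s,Y(s))$ is flat at $0$, then so is $H(s,\Psi(s))$.*

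*Proof.* Let $\mathfrak p$ be the set of $\mathcal F'$-functions $H$ for which $H(s,Y(s))$ is flat at $0$. Choose $G=(G_1,\dots,G_r)$ in $\mathfrak p$, with $r\ge0$ maximal, such that some $r\times r$ minor $\Delta$ of $\partial_yG$ is not in $\mathfrak p$. Reorder the variables so that $y=(y',y'')$ and $\Delta=\det\partial_{y'}G$. For $j>r$, put
$$D_jH=\det\frac{\partial(G,H)}{\partial(y',y_j)}.$$
By maximality, $D_j\mathfrak p\subset\mathfrak p$.

Let $A(s)$ and $A''(s)$ be the values of $\partial_{y'}G$ and $\partial_{y''}G$ at $(s,Y(s))$. Let $e$ be the order of $\det A$ at $0$, and put $q=\max(M,e+1)$. Taylor's formula gives
$$G(s,Y'+s^qv,Y''+s^{q+e}u)=G(s,Y)+s^qAv+s^{q+e}A''u+s^{2q}R(s,u,v),$$
with $R$ smooth and $R(s,0,0)=0$. Multiply the right side by $s^{-q-e}\operatorname{adj}A$. The result is smooth, its restriction to $u=v=0$ is flat, and its $v$-derivative at the origin is invertible. The implicit function theorem gives a smooth solution $v(s,u)$, with $v(s,0)$ flat. Set
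$$\Theta(s,u)=\bigl(s,\ Y'+s^qv(s,u),\ Y''+s^{q+e}u\bigr).$$
Then $G\circ\Theta=0$, and $\Delta\circ\Theta$ is $s^e$ times a smooth unit.

By Cramer's rule,
$$(\Delta\circ\Theta)\,\partial_{u_j}(H\circ\Theta)=s^{q+e}\,(D_jH)\circ\Theta.$$
So the ideal of smooth germs generated by $\{H\circ\Theta:H\in\mathfrak p\}$ is stable under every $\partial_{u_j}$. The restriction of each of its members to $u=0$ is flat in $s$. Consequently each member is flat at $(0,0)$.

Let $T$ be the Taylor polynomial of $Y''$ of degree $q+e$. Put $u(s)=(T-Y'')/s^{q+e}$, so that $u(0)=0$, and define $\Psi$ by $(s,\Psi(s))=\Theta(s,u(s))$. The system $G=0$, $y''=T(s)$ shows that $\Psi$ is implicit. The other two requirements follow from the construction. □

We now consider the condition

**(Q)** *every flat implicit germ in one variable is zero.*

The main obstacle to building a quasianalytic class from implicit germs is restriction to a subspace, since the Jacobian may vanish identically there. Condition (Q) removes this obstacle for lines.

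**Proposition 3.4.** *Assume (Q). If $\varphi(s,t)$ is an implicit map at $(0,0)\in\mathbb R\times\mathbb R^l$, then the components of $\varphi(s,0)$ are implicit.*

*Proof.* Let $G$ be the system, $\Delta=\det\partial_yG$, and $J=\Delta(s,t,\varphi)$. For a suitable $v\in\mathbb R^l$, the germ $J(s,\tau v)$ is not flat. By Lemma 3.2(ii) we may therefore assume $l=1$.

Let $e$ be least such that $\partial_t^eJ(s,0)$ is not flat, and let $\mu$ be the order of that germ. For $Z=(z_0,\dots,z_{2e})$, write $\pi(Z,t)=\sum z_it^i$. Define $Y(s)$ by
$$\varphi(s,t)=\pi(Y(s),t)+O(t^{2e+1}).$$
The following $\mathcal F'$-functions of $(s,Z)$ are flat along $Z=Y(s)$:
$$\partial_t^i\bigl[G(s,t,\pi(Z,t))\bigr]_{t=0}\quad(i\le2e),\qquad
\partial_t^i\bigl[\Delta(s,t,\pi(Z,t))\bigr]_{t=0}\quad(i<e).$$
Apply Lemma 3.3 with $M=(2\mu+4)(2e+1)$. Along the resulting $\Psi$, these functions are flat and implicit. By (Q), they vanish.

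Put $\psi(s,t)=\pi(\Psi(s),t)$ and $\delta=|\psi-\varphi|$. Uniformly near the origin, for $t\ge0$,
$$G(s,t,\psi)=O(t^{2e+1}),\qquad
\Delta(s,t,\psi)=t^e\bigl(b(s)+O(t)\bigr),\qquad
\delta=O(|s|^M+t^{2e+1}).\tag{3.1}$$
Here $b$ has order $\mu$, because $M>\mu$. Expand $0=G(s,t,\varphi)$ about $y=\psi$ and multiply by the adjugate of $\partial_yG(s,t,\psi)$. This gives a constant $C$ with
$$|\Delta(s,t,\psi)|\,\delta\le C(t^{2e+1}+\delta^2).\tag{3.2}$$

Fix a sufficiently small $s\ne0$ and put $t_0=|s|^{2\mu+4}$. For $0<t\le t_0$, (3.1) gives $|\Delta(s,t,\psi)|\ge|s|^{\mu+1}t^e$. If $\delta=t^{e+1/2}$ at such a $t$, then (3.2) yields
$$|s|^{\mu+1}\le2Ct^{1/2}\le2C|s|^{\mu+2},$$
which is false for small $s$. At $t=t_0$ we have $\delta=O(t_0^{2e+1})$, so that $\delta<t_0^{e+1/2}$. By continuity, $\delta<t^{e+1/2}$ on all of $(0,t_0]$.

Letting $t\to0$ gives $\varphi(s,0)=\psi(s,0)$. This is a block of components of the implicit map $\Psi$. □

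**Theorem 3.5.** *If (Q) holds, then $\mathcal F$ is tame.*

*Proof.* Let $\mathcal C_a$ consist of the germs $g(x)=\tilde g(x,0)$, where $\tilde g(x,t)$ is implicit at $(a,0)$ and $t$ is any finite tuple of variables. Let $\mathcal C(U)$ consist of the smooth functions whose germ at every $a\in U$ lies in $\mathcal C_a$.

By Lemma 3.2(ii), unused variables may be added to $t$. By Lemma 3.2(i), $\mathcal C$ is then a sheaf of algebras, is closed under differentiation, and contains $\mathcal F$ and the polynomials. We check the remaining conditions.

*Composition.* The map $(x,t',u,t)\mapsto(\tilde h(x,t')+u,t)$ is a submersion. So $\tilde g(\tilde h(x,t')+u,t)$ is implicit. Setting $t',u,t$ equal to zero gives $g\circ h$.

*Inversion.* Apply Lemma 3.2(iii) to $(x,t)\mapsto(\tilde h(x,t),t)$, and set $t=0$.

*Division.* Suppose $g$ vanishes on $x_1=a_1$, and write $x=(x_1,x')$. At a point of this hyperplane, the smooth germ
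$$\frac{\tilde g(x_1,x',t)-\tilde g(a_1+u,x',t)}{x_1-a_1-u}$$
is implicit by Lemma 3.2(i) and (ii). At $t=0$, $u=0$ it equals $g/(x_1-a_1)$. At other points, use $\tilde g/(x_1-a_1)$.

*Quasianalyticity.* Let $g\in\mathcal C(U)$ be flat at $a$. Restrict $g$ to an open diameter of a ball in $U$ centered at $a$. By closure under composition and Proposition 3.4, this restriction has an implicit germ at every point. Its set of flat points is nonempty and closed, and by (Q) it is open. So $g$ vanishes on every such diameter. □

**Lemma 3.6.** *Suppose that $\mathcal F$ is not tame. Then there are integers $m,\nu\ge1$, a real $s_0\in(0,1/2]$, and an $m$-tuple $\Gamma$ of $\mathcal F'$-functions such that*
$$\Gamma(s,w)=s^\nu\bigl(I+sE(s,w)\bigr)\bigl(w-\omega(s)\bigr)\tag{3.3}$$
*on a neighborhood of $[-s_0,s_0]\times[-1,1]^m$. Here $E$ and $\omega$ are smooth, and on this box:*

- *the entries of $sE$ have absolute value at most $1/(4m)$;*
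- *$\omega(s)=O(s^2)$ and $|\omega(s)|\le|s|/2$;*
- *$\omega_1$ is flat at $0$, and $\omega_1(s)\ne0$ for $s\ne0$.*

*Proof.* By Theorem 3.5, some implicit map in one variable has a flat component $g\ne0$. Represent the map on an open interval on which its Jacobian is nowhere flat. The flat points of $g$ form a nonempty, closed, proper subset of this interval. After a translation and possibly a reflection, we may assume that $g$ is flat at $0$ and at no point of some interval $(0,\varepsilon)$.

The zeros of $g$ in $(0,\varepsilon)$ are isolated, hence countable. Choose $c\in(0,1)$ that is not a quotient of two of them. Then
$$g(s^2)^2+g(cs^2)^2$$
is implicit at $0$, flat there, and positive for small $s\ne0$. Write it as the first component of an implicit map $\varphi$, with system $G$.

Put $A(s)=\partial_yG(s,\varphi(s))$, and let $e$ be the order of $\det A$. Let $p$ be the Taylor polynomial of $\varphi$ of degree $e+2$. Let $L$ be the Taylor polynomial of degree $e$ of the smooth matrix $s^eA^{-1}$. Define
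$$\omega=\frac{\varphi-p}{s^{e+1}},\qquad \Gamma(s,w)=L(s)\,G\bigl(s,p(s)+s^{e+1}w\bigr).$$
Taylor's formula about $y=\varphi(s)$ gives
$$G(s,p+s^{e+1}w)=s^{e+1}\bigl(A+s^{e+1}R(s,w)\bigr)(w-\omega)$$
with $R$ smooth. Since $LA=s^eI+O(s^{e+1})$, we obtain (3.3) with $\nu=2e+1$. We have $\omega=O(s^2)$, and $p_1=0$ because $\varphi_1$ is flat. The listed properties follow when $s_0$ is small. □

## 4. NECESSARY AND SUFFICIENT CONDITIONS FOR THE EXISTENCE OF MINIMIZERS

We begin with the real theorem. Condition (iii) below says that every strict local minimizer passes a sufficient test of some finite order. Condition (iv) says that a point which passes the necessary tests of all orders is a local minimizer.

**Theorem 4.1.** *For any family $\mathcal F$ of smooth functions, the following are equivalent.*

(i) *$\mathcal F$ is tame.*

(ii) *$\mathbb R_{\mathcal F}$ is o-minimal and polynomially bounded.*

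(iii) *If an $\mathcal F'$-function $\Phi$ has a strict local minimum at $a$, then, for some $k$, we have $\Phi(x)\ge\Phi(a)+|x-a|^k$ near $a$.*

(iv) *If an $\mathcal F$-function $\Phi$ satisfies $\Phi(x)\ge\Phi(a)-|x-a|^k$ for every $k$, on a neighborhood of $a$ depending on $k$, then $a$ is a local minimizer of $\Phi$.*

*Proof.* Theorem 2.6 gives (i)⇒(ii).

Assume (ii). For an $\mathcal F'$-function $\Phi$, the function
$$r\mapsto\min_{|x-a|=r}\Phi(x)-\Phi(a)$$
is definable for small $r>0$. By o-minimality it has constant sign near $0$. If that sign is nonzero, polynomial boundedness shows that its absolute value is at least a power of $r$. This proves (iii) and (iv).

Now suppose that $\mathcal F$ is not tame, and take $\Gamma$ and $\omega$ from Lemma 3.6. The nonnegative $\mathcal F'$-function
$$\Phi(s,w,z)=|\Gamma(s,w)|^2+w_1^2+\bigl(|w|^2+z^2-s^2\bigr)^2\tag{4.1}$$
has an isolated zero at the origin. Indeed, a zero with $s=0$ has $w=0$ and $z=0$. A zero with $s\ne0$ would have both $w=\omega(s)$ and $w_1=0$, which is impossible. Along the smooth curve
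$$\gamma(s)=\Bigl(s,\ \omega(s),\ s\sqrt{1-|\omega(s)/s|^2}\Bigr)\tag{4.2}$$
we have $\Phi=\omega_1^2$, which is flat. So (iii) fails.

For (iv), write $x=(s,w)$ and put $\Xi(x)=4|\Gamma|^2-s^{2\nu}w_1^2$. We have
$$|\Gamma|\ge\tfrac34|s|^\nu|w-\omega|,\qquad w_1^2\le2|w-\omega|^2+2\omega_1^2.$$
Hence $\Xi\ge-2s^{2\nu}\omega_1^2$, while $\Xi(s,\omega(s))<0$ for $s\ne0$.

It remains to remove the derivatives from $\Xi$. Replace each $\partial^\alpha f$ in it by the corresponding iterated difference quotient with step $h$. The resulting $\Xi_h$ satisfies $|\Xi_h-\Xi|\le C|h|$ near the origin. For large $l$,
$$\Omega(x,\eta)=\eta^{2l}\bigl(\Xi_{\eta^2}(x)+C\eta^2\bigr)$$
is an $\mathcal F$-function that vanishes at $\eta=0$, and
$$\eta^{2l}\Xi(x)\le\Omega(x,\eta)\le\eta^{2l}\bigl(\Xi(x)+2C\eta^2\bigr).$$
Thus $\Omega$ is bounded below by a flat function and takes negative values arbitrarily near the origin. So (iv) fails. □

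We now turn to $\mathcal N$. For continuations, the failure of the extreme value property can be seen as in Example 1.2. A general lift needs a different argument, because a lift of a flat function need not vanish at infinitely small points. We use a ratio of two of its values instead.

**Theorem 4.2.** *Let $\mathcal N$ be as in Definition 1.1, and let $\mathcal F$ be any family of smooth functions. The following are equivalent.*

(i) *$\mathcal F$ is tame.*

(ii) *$\mathcal N_{\mathcal F}$ is an elementary extension of $\mathbb R_{\mathcal F}$.*

(iii) *The continuations of the members of $\mathcal F$ have the extreme value property.*

(iv) *Some lift of $\mathcal F$ has the extreme value property.*

(v) *Every strict local minimizer of an $\mathcal F'$-function is a strict local minimizer of its continuation.*

(vi) *The intermediate value theorem holds in the following form. Let $\Phi_1,\dots,\Phi_n$ be continuations of $\mathcal F'$-functions defined on $B\times B'$, where $B=\prod_{i=1}^n[a_i,b_i]$, and let $c\in B'_{\mathcal N}$. If each $\Phi_i(\cdot,c)$ is nonpositive on the face $x_i=a_i$ of $B_{\mathcal N}$ and nonnegative on the face $x_i=b_i$, then these functions have a common zero in $B_{\mathcal N}$.*

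*Proof.* By Proposition 2.7, (i) implies (ii), (v) and (vi). For (vi), we transfer the real Poincaré–Miranda theorem.

Assume (ii). The image of a box under each $P_i$ in (1.1) is covered by finitely many boxes in the domain of $f_i$. So an $\mathcal F$-function on a box and its continuation are defined by the same formula. Transferring the real extreme value theorem, with a universal quantifier over $c$, gives (iii). Clearly (iii) implies (iv).

Suppose now that $\mathcal F$ is not tame, and take $\Gamma$ and $\omega$ from Lemma 3.6. We show that (v), (vi) and (iv) fail.

The continuation of (4.1) vanishes at $\bar\gamma(s)$ for every infinitely small $s$, where $\gamma$ is given by (4.2). For $s\ne0$ these points are nonzero, and they tend to the origin with $s$. So (v) fails.

For (vi), use the box $[0,s_0]\times[-1,1]^m$ and the functions
$$|\bar\Gamma|^2+s^2w_1^2-d,\qquad\bar\Gamma_1,\ \dots,\ \bar\Gamma_m.$$
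The first equals $-d$ at $s=0$ and has positive standard part at $s=s_0$. On the face $w_i=\pm1$, the $i$th component of $(I+sE)(w-\omega)$ has the sign of $w_i$ and absolute value at least $3/4-5/16$. So all the sign conditions hold over $\mathcal N$. A common zero would satisfy $s>0$, $w=\bar\omega(s)$ and $s^2\bar\omega_1(s)^2=d$. But $s^2\bar\omega_1(s)^2$ is zero for infinitely small $s$, and has positive standard part otherwise. So (vi) fails.

Finally, let $\mathcal G$ be any lift of $\mathcal F$. In $\Gamma$, replace each $\partial^\alpha f$ by the iterated difference quotient, with step $d$, of the lift of $f$. By Lemma 2.2 this gives a lift $\Gamma^\sharp$ of $\Gamma$. After multiplication by a power of $d$, its components are $\mathcal G$-functions with parameter $d$. Thus $\Gamma^\sharp=0$ is an admissible constraint. We study the system
$$\Gamma^\sharp(s,w)=0,\qquad|w|^2\le s^2,\qquad 0<s\le s_0.\tag{4.3}$$

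*Step 1: if $s$ is not infinitely small, then (4.3) has exactly one solution $w=W(s)$, and $\operatorname{st}W(s)=\omega(\operatorname{st}s)$.*

Put $a=\operatorname{st}s$. By (3.3), any solution has the form $w=\omega(a)+z$ with $z$ infinitely small. Multiply the equation by the inverse of the real matrix $\partial_wΓ(a,\omega(a))$. It becomes $z+R(z)=0$, where $R$ is a power series with limited coefficients whose constant and linear coefficients are infinitely small. For every sufficiently small $\rho>0$, the map $-R$ is a contraction of the complete ball $\{z:\min_i\lambda(z_i)\ge\rho\}$. Hence there is exactly one infinitely small solution $z$. It satisfies $|w|\le s$, since $|\omega(a)|\le a/2$.

*Step 2: there is an infinitely small $\sigma>0$ such that, for $0<\lambda(s)\le\lambda(\sigma)$, the system (4.3) has exactly one solution $W(s)$, and $W$ is given there by a single Laurent series.*

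The Taylor series of $\Gamma$ at the origin is $s^\nu w$ plus terms of total degree at least $\nu+2$. Therefore, for infinitely small $s\ne0$ and limited $u$,
$$s^{-\nu-1}\Gamma^\sharp(s,su)=u+R(s,u),\qquad
R(s,u)=\sum_{i,\beta}r_{i\beta}\,s^{i+|\beta|-\nu-1}u^\beta.$$
All the $r_{i\beta}$ are limited, and the finitely many with $i+|\beta|\le\nu+1$ are infinitely small. The skeleton group is divisible, so we can choose $\sigma$, with $\varepsilon=\lambda(\sigma)>0$, such that these finitely many have components of valuation greater than $(\nu+1)\varepsilon$.

For $0<\varepsilon'<\varepsilon$, consider the ring of Laurent series $\sum_{j\in\mathbb Z}a_js^j$ over $\mathcal N$ for which $\lambda(a_j)+j\rho\to\infty$ as $|j|\to\infty$, for $\rho=\varepsilon'$ and $\rho=\varepsilon$. It is complete with respect to
$$v\Bigl(\sum a_js^j\Bigr)=\min_{j,\ \rho\in\{\varepsilon',\varepsilon\}}\bigl(\lambda(a_j)+j\rho\bigr),$$
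and $v(gh)\ge v(g)+v(h)$. The values of $v$ on the coefficients $r_{i\beta}s^{i+|\beta|-\nu-1}$ are positive and tend to infinity. So $u\mapsto-R(s,u)$ is a contraction on the tuples with $v\ge0$. Its fixed point $U$ satisfies $v(U)>0$. By uniqueness, $U$ does not depend on $\varepsilon'$.

For each fixed $s$ with $0<\lambda(s)\le\varepsilon$, the same map is a contraction on the limited vectors $u$. Hence $U(s)$ is its only limited fixed point, and $U(s)$ is infinitely small. Put $W(s)=sU(s)$.

*Step 3: a feasible problem without a minimizer.*

Write $W_1(s)=\sum a_js^j$ on the range of Step 2. If every $a_j$ is zero, minimize $s$ subject to (4.3), $s\ge\sigma$ and $w_1^2\ge d$. The feasible values of $s$ are the elements of $(0,s_0]$ that are not infinitely small. There is no least one.

Otherwise, for each $\rho\in(0,\varepsilon]$ in the skeleton group, put
$$\kappa(\rho)=\min_j\bigl(\lambda(a_j)+j\rho\bigr).$$
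Choose positive $b_\rho$ and $b'_\rho$ of valuations $\rho$ and $\kappa(\rho)$, and form the nonzero real Laurent polynomial
$$q_\rho(\tau)=\sum_j\operatorname{st}\bigl(a_jb_\rho^j/b'_\rho\bigr)\tau^j.$$
If $\lambda(s)=\rho$, then $\lambda(W_1(s))\ge\kappa(\rho)$, with equality unless $\operatorname{st}(s/b_\rho)$ is a root of $q_\rho$.

The polynomial $q_\rho$ is a monomial unless $\lambda(a_i)+i\rho=\lambda(a_j)+j\rho<\infty$ for some $i\ne j$. This happens for only countably many $\rho$. So there is a real $\theta\in(0,1)$ that is not a quotient of two nonzero roots of any one $q_\rho$. Put
$$\Lambda(s)=W_1(s)^2+W_1(\theta s)^2.$$
On the range of Step 2 we then have $\lambda(\Lambda(s))=2\kappa(\lambda(s))$. On the range of Step 1, $\Lambda(s)$ has positive standard part. Consequently,
$$\Lambda(s/2)/\Lambda(s)\ \text{ is positive and has valuation }0\ \text{ whenever }\sigma\le s\le s_0.\tag{4.4}$$

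For real $s>0$, the standard part of $\Lambda(s)$ is $\Lambda_0(s)=\omega_1(s)^2+\omega_1(\theta s)^2$. This function is positive for $s>0$ and flat at $0$. Hence
$$\inf_{0<s\le s_0}\Lambda_0(s/2)/\Lambda_0(s)=0.\tag{4.5}$$
Indeed, a lower bound $b>0$ would give $\Lambda_0(2^{-j}s_0)\ge b^j\Lambda_0(s_0)$, contradicting flatness.

Now minimize $r\in[0,1]_{\mathcal N}$ subject to
$$\sigma\le s\le s_0,\qquad\Lambda(s/2)\le r\Lambda(s).$$
This is a problem of the form (1.2) for $\mathcal G$: introduce four vector variables and constrain them by (4.3) at $s$, $\theta s$, $s/2$ and $\theta s/2$. By (4.4) and (4.5), the feasible values of $r$ are exactly the elements of $(0,1]$ that are not infinitely small. There is no least one, so (iv) fails. □

Together with Remark 2.3, the theorem gives a statement about $\mathcal N$-valued functions that are not assumed to come from real ones.

**Corollary 4.3.** *Let $\mathcal G$ be a family of functions satisfying (2.1). If every feasible problem (1.2) built from $\mathcal G$ has a minimizer, then the standard parts of the members of $\mathcal G$ all lie in one quasianalytic class.*

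The following examples show that smoothness of every order is needed in Theorem 4.1, and that the mere absence of flat $\mathcal F'$-functions is not enough.

**Example 4.4.** Fix $q\ge1$. Define $f=0$ on $(-\infty,0]$, put $f(x)=(x-1)^{q+1}(2-x)^{q+1}$ on $[1,2]$, and extend by $f(2x)=2^{q+1}f(x)$. Then $f$ is $C^q$. It has infinitely many isolated zeros in $[0,1]$, so it generates no o-minimal structure. Nevertheless, the growth condition of Theorem 4.1(iii) holds for all functions built from $f,\dots,f^{(q)}$.

To see this, note that such a function $\Phi$ is continuous and definable in $(\mathbb R,+,\cdot,2^{\mathbb Z})$. At a strict local minimizer $a$, with $r_0$ small, the function
$$h(r)=\min_{r\le|x-a|\le r_0}\Phi(x)-\Phi(a)$$
is definable, positive and nondecreasing. If the growth condition fails, there are $r_k\in2^{\mathbb Z}$ tending to zero with $h(r_k)\le r_k^k$.

In a nonprincipal ultrapower, put $r=(r_k)$, and let $K$ be the real closure of $\mathbb R(r)$. For each $n$, some $(2^jr)^{1/n}$ with $0\le j<n$ is a nonstandard power of two. So each positive element of $K$ is within a factor two of such a power lying in $K$. By the axiomatization and quantifier elimination in [5], $K$ is an elementary substructure. Then $h(r)$ is a positive element of $K$ that is at most $r^k$ for every $k$. This is impossible, since the skeleton group of $K$ is $\mathbb Q$.

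**Example 4.5.** Choose a real entire function $f$ with the following property. For all distinct real $t_1,\dots,t_n$ and all $l$, the numbers $t_i$ and $f^{(j)}(t_i)$, $j<l$, generate a field of transcendence degree at least $nl$ over $\mathbb Q$.

As in [10], a generic $f$ will do. Let $V$ be a variety over $\mathbb Q$ of dimension less than $nl$. Hermite interpolation and a dimension count show that, for almost every polynomial $p$ of degree less than $nl$, the tuples formed from $f+p$ avoid $V$. Over a compact set of distinct $t_i$, avoidance is an open condition on $f$. Baire's theorem now applies.

Put $g(x)=f(1/(1+x))+\exp(-1/x^2)$ for $x>-1$, and $\mathcal F=\{f,g\}$. Then $\mathbb R_{\mathcal F}$ is o-minimal by [7]. It defines $\exp(-1/x^2)$ near $0$, so $\mathcal F$ is not tame. However, an $\mathcal F'$-function that is flat at a point $a$ is identically zero.

Indeed, write it as a polynomial $P$ in $x$, $f^{(j)}(P_i(x))$ and $g^{(j)}(Q_i(x))$, where the $P_i$ are distinct and nonconstant, and likewise the $Q_i$. Suppose $P\ne0$. Delete the exponential term of $g$ wherever $Q_i(a)=0$. The result is analytic and flat, so it vanishes near $a$. Take a nonzero $P$ of least degree giving such an identity.

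The arguments $P_i$ and $1/(1+Q_i)$ are distinct nonconstant rational functions. Number them so that the first occurs in $P$, and let $Y$ be the highest derivative occurring with that argument. By minimality, there is a point near $a$ where $\partial P/\partial Y\ne0$, the first argument has nonzero gradient, and the arguments take distinct values $t_1,\dots,t_n$. Repeated differentiation at this point expresses the $f^{(j)}(t_1)$, $j<l$, rationally through finitely many fixed numbers and the $f^{(j)}(t_i)$ with $i>1$ and $j<l+O(1)$. The transcendence degree is then at most $(n-1)l+O(1)$, a contradiction.

**Remark 4.6.** Analytic functions, quasianalytic Denjoy–Carleman classes closed under differentiation [2], and a generic smooth function of one variable [10] give tame families. By [16], every smooth function is, on a box, a sum of members of two quasianalytic classes. So there is no largest family whose continuations have the extreme value property. Moreover, there are two such families whose union has no lift with that property.

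Theorem 4.2 does not assert that *every* lift of a tame family has the extreme value property. The function equal to $d$ at infinitely small points and to $0$ elsewhere is a lift of zero without it. We have determined the real families that admit a lift with this property, but we have not classified the lifts themselves.
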